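# The Price of Not Examining the Whole Learnware Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learnware market stores $C$ trained models with kernel specifications of their training distributions, and serves users whose tasks are mixtures of those distributions. Xie, Tan, Jiang and Zhou proved that scoring every learnware identifies the components of weight at least $w$, with an excess loss that vanishes as the samples and specifications grow. They also proposed anchors to avoid this full scan. We determine how much accuracy such a saving costs in the worst case, for the Gaussian kernel and $w\le 1/2$. Let $U$ bound the RKHS norms of the loss functions. Assuming the randomized Strong Exponential Time Hypothesis, every method with polynomial preprocessing and time $C^{\gamma}$ per user, for a fixed $\gamma<1$, has excess loss
$$\Omega\Big(U\min\big\{1,\sqrt{\log(1/w)/\log C}\big\}\Big).$$
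This holds even with exact specifications, perfect component models and unlimited user data. Conversely, we give an anchor method that needs no cluster structure in the market. For the absolute loss, and for models with at most $1/w$ possible predictions, it attains this rate once the user has $(\log C)/w$ examples and the specifications are sufficiently accurate probability measures.

## 1 Introduction

Many learning tasks are partly solved by models that somebody has already trained. The learnware paradigm [21, 22] collects such models in a market and attaches a specification to each, so that later users can find them. The standard specification is the Reduced Kernel Mean Embedding (RKME) [19], a small weighted point set that summarizes the training distribution.

In the *instance-recurrent* setting, the user's distribution is a mixture of the market's distributions. The components of weight at least $w$ are the *key* learnwares, and each has loss at most $\epsilon$ on its own part of the task. Xie *et al.* [20] introduced a score for this setting. With high probability, thresholding it accepts all key learnwares and accepts only learnwares with loss at most
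$$\epsilon+U\cdot O\big(\sigma+1/\sqrt{N_tw}\big),\tag{1}$$
up to a logarithm of the number of key learnwares. Here $N_t$ is the user's sample size, $\sigma$ is the error of the specifications, and $U$ bounds the RKHS norms of the loss functions.

Obtaining (1) in this way takes $C$ scores. Xie *et al.* therefore cluster the market and first score one *anchor* per cluster. They report large savings in experiments, and count $O(\sqrt C)$ examinations in a market with favorable clusters. This leaves two questions.

1. *Can any method keep the accuracy (1) on every market, in time polynomially smaller than $C$?*
2. *If not, what is the best accuracy possible in that time?*

Both answers are governed by
$$\Delta(C,w)=\min\left\{1,\sqrt{\frac{\ln(1/w)}{\ln C}}\right\},\qquad 0<w\le\tfrac12 .$$

For the first question, we assume the randomized Strong Exponential Time Hypothesis (SETH) and allow arbitrary polynomial preprocessing. We show that finding even one learnware with excess loss $cU\Delta$ is then impossible in time $C^\gamma$, for any fixed $\gamma<1$ and a suitable constant $c>0$ (Theorem 1). More data and better specifications do not remove this term. The proof builds, on top of a protocol of Rubinstein [17], a market in which the user's task is an exact mixture of perfect learnwares that are all hard to find.

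For the second question, we give an anchor method with preprocessing time about $C^{1+\gamma}$ and identification time about $C^\gamma$, for any $\gamma\in(0,1)$ (Theorem 2). It requires specifications with probability weights, and either the absolute loss or finitely many possible predictions. With exact specifications and $N_tw\ge\ln C$, the two bounds match in both $C$ and $w$ for the absolute loss, and for the Hamming loss on at most $\log_2(1/w)$ binary labels (Corollary 1).

Section 2 fixes the setting. Sections 3 and 4 answer the two questions. Section 5 discusses related work and Section 6 concludes. The proofs are in the Appendix.

## 2 Preliminary

**RKME specification.** Let $\mathcal X\subseteq\mathbb R^d$, and let $\mathcal H$ be the RKHS on $\mathcal X$ of $k(x,x')=\exp(-\|x-x'\|_2^2/2)$. Other bandwidths amount to rescaling $\mathcal X$. A probability measure $P$ has embedding $\mu_P=\int k(x,\cdot)\,dP(x)$. We identify a multiset with its uniform measure. Unmarked norms are those of $\mathcal H$.

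Learnware $i\in[C]$ has a model $f_i$, a hidden distribution $P_i$, and a public specification $\tilde P_i$ supported on at most $M$ points of $\mathcal X$. We take $\tilde P_i$ to be a probability measure, whereas [20] also permits signed weights. The embeddings $\mu_i$ of $P_i$ and $\tilde\mu_i$ of $\tilde P_i$ satisfy $\|\mu_i-\tilde\mu_i\|\le\sigma$ for all $i$.

**Instance-recurrent assumption.** A user has $N_t$ independent examples from $P_t$, labeled by $f_t$. For a nonnegative loss $L$, write
$$L_i(x)=L(f_i(x),f_t(x)),\qquad \mathcal L_i=\int L_i\,dP_i .$$
Following [20], we call an instance *admissible* if two conditions hold.

- **(A1)** $P_t=\sum_iw_iP_i$ for a probability vector $(w_i)$. Learnware $i$ is *key* if $w_i\ge w$. A key learnware exists, and every key learnware has $\mathcal L_i\le\epsilon$.
- **(A2)** $L_i\in\mathcal H$ and $\|L_i\|\le U$ for every $i$.

Thus $\mathcal L_i=\langle L_i,\mu_i\rangle\le U$. We call $\mathcal L_i-\epsilon$ the *excess loss*. The appendix of [20] further assumes that every positive weight is at least $w$. We call such a mixture *strict*. Throughout, $w\le1/2$ and $C\ge3$.

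**The two stages.** In the submitting stage, a procedure reads the market and builds an index. In the deploying stage, it reads the index and the data of a user chosen independently of its random coins. It knows $U,\epsilon,\sigma,w$ and $N_t$. We call it *$(a,\gamma)$-efficient* if the two stages take time
$$O\big((CMd)^a\big)\quad\text{and}\quad O\big(C^\gamma(Md)^a\big),$$
respectively. Time is measured on a word RAM. Evaluating a model or the loss costs one step, and we ignore the rounding of real numbers, as is customary. The models and losses in our lower bound are explicit and computable in polylogarithmic time.

**Hardness hypothesis.** We use SETH [8] in its randomized form: there is no $\delta>0$ such that, for every clause width, CNF satisfiability on $n$ variables has a bounded-error algorithm with time $O(2^{(1-\delta)n})$.

## 3 How Much Accuracy Must Be Lost?

This section answers the first question by encoding a hard search problem in a market.

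### 3.1 Analysis of the difficulty

Consider strings $v\in[K]^D$ and *patterns* $S=(S_p)$, with one set $S_p\subseteq[K]$ for each position $p$. A string *violates* position $p$ if $v_p\notin S_p$, and it *matches* $S$ if it violates no position. Distributed PCPs [3, 17] show that it is hard to find a stored string with few violations, even when one matches. We would like strings to become learnwares and patterns to become users. There are two obstacles.

First, (A1) demands an exact mixture, and a matching string accounts for only a small part of a pattern. Simple auxiliary learnwares could supply the remainder, but in a strict mixture they would themselves be helpful and easy to find. We therefore let every learnware carry a whole string, together with a guess of a small part of the pattern. The learnwares that guess correctly add up exactly to the user's task.

Second, using one input point for each position and symbol yields only the order $1/\sqrt{\log C}$. We pack about $\log(1/w)$ positions into each point. The mixture identity survives this packing, while the RKHS norm of the loss drops by a factor of about $\sqrt{\log(1/w)}$.

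### 3.2 The hard markets

Fix integers $K,B\ge2$ and $r\ge1$, and a positive multiple $J$ of $B$. Arrange $D=rJ$ positions $p=(g,j)$ in $r$ rows and $J$ columns. Split the columns into equal blocks numbered $1,\dots,B$. Put
$$\tau=\frac1{2BK},\qquad U_0=\sqrt{eKJ}.$$

**Inputs.** Add a blank symbol $0$ to the alphabet $[K]$. Let $d=D(K+1)$, and index the standard basis of $\mathbb R^d$ by a row, a column and a symbol. The input space $\mathcal X$ consists of the unit vectors
$$x(j,s)=\frac1{\sqrt r}\sum_{g=1}^r\mathbf e_{g,j,s_g},\qquad j\in[J],\quad s\in\{0,\dots,K\}^r.$$
An array $(\nu_p)$ of distributions on $\{0,\dots,K\}$ *generates* a distribution on $\mathcal X$: draw $j$ uniformly, draw $s_g\sim\nu_{(g,j)}$ independently for each row, and output $x(j,s)$.

For a string $v$ and patterns $E$ and $S$, we use two such distributions.

- For $P_{v,E}$, the distribution $\nu_p$ has mass $\tau$ on $v_p$, mass $1/K$ on each symbol of $E_p\setminus\{v_p\}$, and its remaining mass on $0$.
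- For $P_S$, the distribution $\nu_p$ has mass $\tau$ on each symbol of $S_p$, and its remaining mass on $0$.

**Types.** A *type* is a vector $\ell\in\{0,\dots,B\}^r$. Position $(g,j)$ is *open* for $\ell$ if column $j$ lies in block $\ell_g$. There is no block $0$. At most $D/B$ positions are open. Let $S^\ell$ agree with $S$ at open positions and be empty elsewhere. Give type $\ell$ the probability
$$\pi_\ell=\prod_{g=1}^r\pi(\ell_g),\qquad \pi(0)=\frac12,\quad \pi(1)=\dots=\pi(B)=\frac1{2B}.$$

**Learnwares and users.** Given a set of strings, the market has one learnware for every triple $(v,\ell,E)$ in which $v$ is a given string, $\ell$ is a type and $E=E^\ell$. Every specification is exact. Each pattern $S$ defines a user. We consider two families.

- **Regression.** The loss is the absolute loss, and $U=1$. Learnware $(v,\ell,E)$ has distribution $P_{v,E}$ and predicts $0$. The user has distribution $P_S$ and labels
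$$f_t(x(j,s))=\frac1{U_0\,r}\,\big|\{g:s_g\in[K]\setminus S_{(g,j)}\}\big|.$$
- **Classification.** Labels are $r$-bit vectors, the loss is the fraction of wrong bits (Hamming loss), and $U=U_0$. Let $F$ be the full pattern, with $F_p=[K]$ for all $p$. Learnware $(v,\ell,E)$ has distribution $P_{v,F^\ell}$, and bit $g$ of its prediction at $x(j,s)$ is $\mathbf 1[s_g\in E_{(g,j)}\cup\{v_{(g,j)}\}]$. The user has distribution $P_F$, and bit $g$ of her label is $\mathbf 1[s_g\in S_{(g,j)}]$.

In the first family the difficulty lies in the input distributions. In the second, all users have the same input distribution, and the errors of a learnware occur inside its support.

### 3.3 The lower bound

**Proposition 1.** *In both families, the following hold for every pattern $S$.*

1. *Condition (A2) holds.*
2. *If $v$ matches $S$, then $P_t$ is the mixture, with weights $\pi_\ell$, of the distributions of the learnwares $(v,\ell,S^\ell)$. Each of these has $\mathcal L_i=0$.*
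3. *If $v$ violates at least $D/4$ positions, every learnware $(v,\ell,E)$ has $\mathcal L_i\ge\tau U/(4U_0)$.*

We will take $K$ and $B$ constant and $J$ of order $\Delta^{-2}$, which gives the main result.

**Theorem 1.** *Assume SETH. For all $a\ge1$ and $\gamma\in(0,1)$ there are constants $c,w_0>0$ with the following property. Let $w=w(C)\in(0,1/2]$ be computable in time $O(C)$. No randomized $(a,\gamma)$-efficient procedure returns, with probability at least $2/3$ on every admissible instance with $C$ large and $\epsilon=\sigma=0$, a learnware satisfying*
$$\mathcal L_i\le c\,U\,\Delta(C,w).$$
*This holds even if $d=O(\log C)$ and the procedure may draw as many labeled examples as it has time for. It holds separately for*

- *the absolute loss with $U=1$, and*
- *the Hamming loss on at most $\log_2(1/w)$ binary labels, with $U=\Theta(1/\Delta)$.*

*Whenever $w\le w_0$, the mixtures can be required to be strict.*

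The proof also works with $r=1$ for every $w$. This gives a statement about ordinary binary classification with $U=O(\sqrt{\log C})$. The user's task is a mixture of a constant number of error-free learnwares, yet under SETH no $(a,\gamma)$-efficient procedure can guarantee an error rate below a positive constant.

Theorem 1 places no restriction on what the user reveals, so it applies to every scheme of anchors, scores or hierarchical clusters that meets the time bounds.

## 4 Anchor-based Method with Matching Accuracy

We now answer the second question. We assume one of the following.

- **(F)** All models take values in a common set of $Q\ge2$ elements. The loss is arbitrary.
- **(R)** Predictions and labels are real and the loss is absolute. In this case put $Q=4$.

The models are otherwise arbitrary black boxes.

**Scores alone do not suffice.** Let $\mathcal X=\{\mathbf e_1,\dots,\mathbf e_C\}$, let $P_i$ be the point mass at $\mathbf e_i$, and let all models predict $0$. For a uniformly random $i^*$, take $P_t=P_{i^*}$, $f_t(x)=\mathbf 1[x\ne\mathbf e_{i^*}]$ and the 0-1 loss. The Gram matrix is $e^{-1}\mathbf 1\mathbf 1^\top+(1-e^{-1})I$, so (A2) holds with $U=3$. All learnwares other than $i^*$ have loss $1$ and the same score in [20]. A market that sees only the scores of $q$ of its learnwares thus finds $i^*$ with probability at most $(q+1)/C$. For this reason our user also sends hash keys.

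**Parameters.** Put
$$m=\left\lfloor\frac{\gamma\ln C}{8\ln(Q/w)}\right\rfloor.$$
If $m=0$, the method returns the whole market as one cluster. Otherwise set
$$n=\min\{N_t,\lceil m/w^2\rceil\},\qquad \lambda=\ln\frac{40}w,\qquad \rho=\sigma+\frac1{\sqrt m}+6\sqrt{\frac\lambda{nw}},$$
$$b=\frac{24\rho}\gamma,\qquad R=8b,\qquad \kappa=\lceil b^{-2}\rceil .$$

To hash probability measures, draw independent $\omega_l\sim N(0,I_d)$ and $g_l,g_l'\sim N(0,1)$ for $l\le\kappa$, and a uniform $\xi\in[0,1]$. Define
$$G(x)=\frac1{\sqrt\kappa}\sum_{l=1}^\kappa\big(g_l\cos\langle\omega_l,x\rangle+g_l'\sin\langle\omega_l,x\rangle\big),\qquad H(P)=\left\lfloor\frac1b\int G\,dP+\xi\right\rfloor.$$
This composes random Fourier features [16] with the hash of Datar *et al.* [6].

**Choosing the anchors.** The market builds $T=\lceil2C^{\gamma/4}\ln(20/w)\rceil$ independent tables. Each table places the specifications in buckets according to $\lceil2\ln C\rceil$ independent copies of $H$. Each nonempty bucket is processed as follows.

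1. Choose any member $o$ as its leader. Discard the members with $\|\tilde\mu_i-\tilde\mu_o\|>R$.
2. Find a multiset $z=(z_1,\dots,z_m)$ with $\|\mu_z-\tilde\mu_o\|\le m^{-1/2}$, using Lemma 3 in the Appendix.
3. Compute $y_i=(f_i(z_1),\dots,f_i(z_m))$ for every remaining member.
4. Scan these members. Member $i$ joins the cluster of an existing anchor $j$ if $y_i=y_j$ in case (F), or if $\|y_i-y_j\|_2\le2U$ in case (R). If there is no such anchor, $i$ becomes the anchor of a new cluster.

The idea is that (A2) lets all the models in a bucket be judged on the same $m$ points, even if their own supports are disjoint. On $m$ points there are only exponentially many behaviors to distinguish.

**Using the anchors.** A *probe* is a multiset $u$ of $m$ examples chosen from the user's first $n$. She hashes every probe into every table, and scores each anchor $j$ in the bucket she reaches by
$$h_j(u)=U\|\tilde\mu_j-\mu_u\|+\frac1m\sum_{x\in u}L(f_j(x),f_t(x)).\tag{2}$$
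This is the score of [20], with the probe in place of the weights found there by quadratic programming. She accepts the cluster of $j$ if $h_j(u)\le\epsilon+8UR$. The output is the list of pointers to accepted clusters, since their union may be the whole market.

**Analysis.** The anchors in a bucket are few, and they represent their clusters.

**Proposition 2.** *On every admissible instance satisfying (F) or (R), each bucket has at most $Q^m$ clusters. If $i$ lies in the cluster of anchor $j$, then $|\mathcal L_i-\mathcal L_j|\le3UR$.*

**Theorem 2.** *Fix $\gamma\in(0,1)$ and an admissible instance satisfying (F) or (R). The submitting stage takes time $O_\gamma(C^{1+\gamma}M^2d)$, and the deploying stage takes time $O_\gamma(C^\gamma M^2d)$. With probability at least $0.9$, the accepted clusters contain all key learnwares. Every member of an accepted cluster satisfies*
$$\mathcal L_i\le\epsilon+U\cdot O_\gamma\left(\sigma+\sqrt{\frac{\ln(1/w)}{N_tw}}+\sqrt{\frac{\ln(Q/w)}{\ln C}}\right).$$

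This is the guarantee (1) with one new term. In the settings of Theorem 1, that term is necessary.

**Corollary 1.** *Fix $a\ge2$ and $\gamma\in(0,1)$, and let $w$ be as in Theorem 1. Suppose $\sigma=0$ and $N_tw\ge\ln C$. For the absolute loss, and for the Hamming loss on at most $\log_2(1/w)$ binary labels, an $(a,\gamma)$-efficient procedure achieves excess loss $O_\gamma(U\Delta(C,w))$. Under SETH, this is optimal up to a factor depending only on $a$ and $\gamma$.*

Indeed, $\ln(Q/w)\le3\ln(1/w)$ in both cases, and $\mathcal L_i\le U$ always holds. So in these settings, once $N_tw$ reaches $\ln C$, further data improves the worst-case accuracy of efficient identification by at most a constant factor, while the guarantee of the full scan keeps improving.

**Other losses.** Suppose predictions lie in $[0,1]$ and the loss is $\Lambda$-Lipschitz in the prediction. In step 4, regard two predictions as equal if they fall in the same one of $Q$ equal intervals, and raise the acceptance threshold by $\Lambda/Q$. This adds $\Lambda/Q$ to the bound in Proposition 2 and $2\Lambda/Q$ to that in Theorem 2. On the other side, replacing $f_t$ by $\sqrt{f_t}$ transfers the regression family to the squared loss. With $Q=\lceil\ln C\rceil$, the two bounds for the squared loss on $[0,1]$ with $U=1$ agree within a factor $O(\sqrt{\log\log C})$. We do not close this gap.

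## 5 Related Work

The closest work is that of Xie *et al.* [20], from which we take the assumptions, the score and the use of one anchor to judge a cluster. The concept of anchor learnwares is due to Zhou and Tan [22]. Liu *et al.* [11] index specifications to speed up identification. Li *et al.* [10] combine locality-sensitive hashing with one anchor per bucket in a market of wireless models. To our knowledge, earlier work gives neither a worst-case accuracy guarantee for mixture tasks in time $C^\gamma$ nor a lower bound on that accuracy.

Aamand *et al.* [1] study data structures that identify one stored distribution from samples, in total variation distance. Their later lower bound [2], which builds on Ahle and Knudsen [4], holds in the list-of-points model. Our problem concerns the components of a mixture and a loss controlled by a kernel. Our lower bound is conditional, but covers arbitrary data structures.

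Our source of hardness is Rubinstein's protocol [17], within the framework of Abboud *et al.* [3]. Turning such a protocol into strings and patterns, and splitting the input to absorb preprocessing, are both taken from that literature. Recent bounds for exact pattern search appear in [7]. The nearest neighbor lower bound of [17] concerns approximating a positive optimum, whereas here the optimum is zero and the query must be a mixture of stored objects. The exact mixture and the packing of Section 3.2 are our additions. Mulzer *et al.* [13] treat queries that are flats of constant dimension. Their query exponent tends to one as the dimension grows, so it does not cover the hull of a growing sample.

Our method uses Maurey's approximation lemma [15], enumeration of sparse averages as in Barman [5], and locality-sensitive hashing [9]. Phillips and Tai [14] previously obtained hashing for the kernel distance between point sets. The additional step is Proposition 2, which reduces arbitrarily many black-box models in a bucket to $Q^m$ anchors.

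## 6 Conclusion

In the settings of Corollary 1 and under SETH, a polynomial saving over the full scan costs excess loss of order $U\Delta(C,w)$, and anchors attain this order. These are worst-case statements about identification. They are consistent with the good behavior of anchors on the markets tested in [20], and they do not limit what a user can learn from scratch. Our method has large constants, and we prove no privacy guarantee for its hash keys. It remains open whether the same rate can be attained privately, and what the exact rate is for the squared loss.

# Appendix

## A Proofs for Section 3

### A.1 Proof of Proposition 1

Let $Z$ be a set of pairs $(p,s)$, where $p$ is a position and $s\in[K]$ is a nonblank symbol. View $Z$ as a set of coordinates and define $\psi_Z(x)=r^{-1/2}\langle\mathbf 1_Z,x\rangle$. Thus $\psi_Z(x(j,s))$ is the fraction of rows $g$ with $((g,j),s_g)\in Z$. If $P$ is generated by $(\nu_p)$, then
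$$\int\psi_Z\,dP=\frac1D\sum_{(p,s)\in Z}\nu_p(s).\tag{3}$$

In both families, learnware $i=(v,\ell,E)$ has $L_i=(U/U_0)\psi_Z$, where
$$Z=\begin{cases}\{(p,s):s\in[K]\setminus S_p\}&\text{for regression},\\ \{(p,s):s\in S_p\,\triangle\,(E_p\cup\{v_p\})\}&\text{for classification}.\end{cases}$$

*Part 1.* On unit vectors,
$$k(x,x')=e^{-1}\sum_{l\ge0}\frac{\langle x,x'\rangle^l}{l!}.$$
So $k$ has a feature map with $e^{-1/2}x$ as a direct summand. Hence $x\mapsto\langle\zeta,x\rangle$ belongs to $\mathcal H$ and has norm at most $\sqrt e\,\|\zeta\|_2$. Since $|Z|\le KD$, we obtain $\|\psi_Z\|\le\sqrt{eKD/r}=U_0$, and so $\|L_i\|\le U$.

*Part 2.* We first show that, when $v$ matches $S$,
$$\sum_\ell\pi_\ell P_{v,S^\ell}=P_S.\tag{4}$$
Draw $\ell$ with probability $\pi_\ell$, draw a point from $P_{v,S^\ell}$, and condition on its column $j$. The symbols $s_g$ are independent, because the $\ell_g$ are independent and the law of $s_g$ depends only on $\ell_g$.

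Position $p=(g,j)$ is open with probability $1/(2B)$. The symbol $v_p$ has probability $\tau$ whether or not $p$ is open. Each symbol of $S_p\setminus\{v_p\}$ has probability $\frac1{2B}\cdot\frac1K=\tau$. No other nonblank symbol occurs. Since $v_p\in S_p$, this proves (4).

Identity (4) is the mixture claim for regression. Applied to the full pattern $F$, it is the mixture claim for classification.

Now take $E=S^\ell$. For regression, the learnware's $\nu_p$ is supported on $S_p\cup\{0\}$, so (3) vanishes. For classification, $Z$ contains nothing at an open position. At any other position it contains the symbols of $S_p\setminus\{v_p\}$, while $\nu_p$ is supported on $\{0,v_p\}$. Again (3) vanishes.

*Part 3.* In both families, $Z$ contains $(p,v_p)$ for every violated position $p$, and $\nu_p(v_p)=\tau$. Thus (3) is at least $\tau/4$. ∎

### A.2 Proof of Theorem 1

We use two published results. In the Orthogonal Vectors problem, we are given $\mathcal A,\mathcal A'\subseteq\{0,1\}^q$, each of size $N$, and must decide whether some $\alpha\in\mathcal A$ and $\beta\in\mathcal A'$ satisfy $\langle\alpha,\beta\rangle=0$.

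**Lemma 1** ([18]; see [17, Section 2.1]). *Under SETH, for every $\delta>0$ there is $c_0$ such that Orthogonal Vectors with $q=\lceil c_0\log_2N\rceil$ has no bounded-error algorithm with time $O(N^{2-\delta})$.*

**Lemma 2** ([17, Theorem 3.1]). *For every $2\le t\le q$ there is a computationally efficient protocol of the following form, in which Alice holds $\alpha\in\{0,1\}^q$ and Bob holds $\beta\in\{0,1\}^q$. Merlin sends Alice $O(q\log t/t)$ bits. Alice and Bob toss shared coins. Bob sends Alice $O(t\log t)$ bits, and Alice accepts or rejects. If $\langle\alpha,\beta\rangle=0$, some message of Merlin makes her accept with probability one. Otherwise, every message makes her accept with probability at most $1/2$.*

Suppose that a procedure contradicting Theorem 1 exists for one of the two losses, with the constants $c$ and $w_0$ defined below. We use the corresponding family to solve Orthogonal Vectors too quickly. Throughout, $N$ is large.

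**Constants.** Put $\eta=(1-\gamma)/8$ and $\delta=\eta/a$, and take $c_0$ from Lemma 1. Given an instance of size $N$, put $C=\lceil N^{1/(2a)}\rceil$. Then $q\le3ac_0\log_2C$, so we can fix a constant $t$ for which Merlin has at most $C^\eta$ possible messages. Identify Bob's possible messages with $[K]$, for a constant $K\ge2$. Set
$$B=\lceil17K/\eta\rceil,\qquad w_0=\frac1{2B},\qquad c=\frac\tau5\sqrt{\frac{\eta}{34\,e\,aBK}}.$$
These constants depend only on $a$ and $\gamma$.

**Dimensions.** Let
$$r=\max\left\{1,\left\lfloor\min\left\{\frac{\ln(1/w)}{\ln(2B)},\frac{\eta\ln C}{aB}\right\}\right\rfloor\right\}.$$
Then $r\le\log_2(1/w)$ and $rB\le(\eta/a)\ln C$. Let $D$ be the least multiple of $rB$ that is at least $16\ln C$, and put $J=D/r$. Then $D\le17\ln C$, and $B$ divides $J$.

Using $\max\{1,\lfloor x\rfloor\}\ge x/2$ and $\ln(2B)\le B$, we get
$$\frac1J=\frac rD\ge\frac{\eta}{34aB}\,\Delta^2,\qquad\text{and hence}\qquad\frac{\tau}{4U_0}>c\Delta.\tag{5}$$
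The two upper bounds on $r$ also give $1/J=O(\Delta^2)$, so $U_0=\Theta(1/\Delta)$.

If $w\le w_0$, then $r\le\ln(1/w)/\ln(2B)$, so every $\pi_\ell\ge(2B)^{-r}\ge w$. If $w>w_0$, then $r=1$ and type $0$ has weight $1/2\ge w$. By Proposition 1, an instance with a matching string is therefore admissible with $\epsilon=\sigma=0$. Its mixture is strict when $w\le w_0$.

**Markets.** There are $(B+1)^r\le e^{Br}\le C^{\eta/a}$ types. Each type allows at most $2^{KD/B}\le C^\eta$ patterns $E$. So each string produces at most $C^{2\eta}$ learnwares. Also $d=O(\log C)$, and we may take $M=|\mathcal X|=J(K+1)^r\le JC^{\eta/a}$. Hence
$$(Md)^a\le C^{\eta+o(1)}.\tag{6}$$

Draw independent coins for the protocol at each of the $D$ positions. For $\beta\in\mathcal A'$, let $v(\beta)_p$ be Bob's message under the coins of position $p$. For $\alpha\in\mathcal A$ and a message $\chi$ of Merlin, let $S(\alpha,\chi)_p$ be the set of Bob's messages that Alice accepts under those coins. Each string and each pattern is computable in polylogarithmic time.

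Split $\mathcal A'$ into $O(NC^{2\eta-1})$ groups of size at most $C^{1-2\eta}$. For each group, build the market of Section 3.2 on its strings, and record with each learnware the vector $\beta$ from which it came. Pad the market with duplicates to exactly $C$ learnwares, and run the submitting stage.

**Queries.** For every $\alpha$, every $\chi$ and every market, run the deploying stage for the user with pattern $S(\alpha,\chi)$. Each labeled example that it requests can be generated in polylogarithmic time. In both stages, stop any run that exceeds its time bound, as may happen on an inadmissible instance. When a learnware is returned, test whether its vector is orthogonal to $\alpha$. Answer yes exactly when some test succeeds.

**Correctness.** A yes answer is always correct. Suppose that $\alpha\in\mathcal A$ and $\beta\in\mathcal A'$ are orthogonal. Fix a message $\chi$ that Alice always accepts, and consider the market containing $\beta$. The string $v(\beta)$ matches $S(\alpha,\chi)$, so this query is admissible.

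If $\beta'$ is not orthogonal to $\alpha$, then $v(\beta')$ violates each position independently with probability at least $1/2$. By Hoeffding's inequality, it violates fewer than $D/4$ positions with probability at most $e^{-D/8}\le C^{-2}$. So with probability at least $1-1/C$, every such $\beta'$ in the group has at least $D/4$ violations.

On this event, Proposition 1 and (5) show that all learnwares coming from such vectors have loss greater than $cU\Delta$. With probability at least $2/3$ the procedure returns a learnware with loss at most $cU\Delta$, whose vector must be orthogonal to $\alpha$. Two independent runs of the whole reduction therefore succeed with probability above $2/3$.

**Time.** By (6), constructing and preprocessing all markets takes
$$NC^{2\eta-1}\cdot C^{a+\eta+o(1)}=O(N^{3/2})$$
steps. The queries take
$$N\cdot C^\eta\cdot NC^{2\eta-1}\cdot C^{\gamma+\eta+o(1)}=N^2C^{-4\eta+o(1)}=N^{2-2\delta+o(1)}$$
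steps. Since $\delta<1/2$, the total is $O(N^{2-\delta})$, contradicting Lemma 1. ∎

The lower bound on $r$ was used only in (5). With $r=1$, the same argument rules out error rate $\tau/5$ in the classification family, where then $U=O(\sqrt{\log C})$. This is the statement on binary classification after Theorem 1.

## B Proofs for Section 4

Until the proof of Theorem 2, assume $m\ge1$. Note that $\sigma+m^{-1/2}\le\rho$ and $R\ge192\rho$.

### B.1 Three lemmas

The first lemma is Maurey's [15], in its usual greedy form.

**Lemma 3.** *If $P$ is a probability measure on $M'$ points, some multiset $z$ of $m$ of these points satisfies $\|\mu_z-\mu_P\|\le m^{-1/2}$. It can be found in time $O(M'^2d+mM')$.*

*Proof.* For any $\varphi\in\mathcal H$ and $x\sim P$,
$$\mathbb E\|\varphi+k(x,\cdot)-\mu_P\|^2=\|\varphi\|^2+1-\|\mu_P\|^2\le\|\varphi\|^2+1 .$$
Choose $z_1,\dots,z_m$ in turn, each minimizing the norm of the running sum of the vectors $k(z_l,\cdot)-\mu_P$. The final sum has squared norm at most $m$. Once the Gram matrix is computed, each step takes time $O(M')$. ∎

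**Lemma 4.** *There are at most $w^{-4m}$ probes. With probability at least $0.95$ over the sample, every key learnware $i$ has a probe $u_i$ with $\|\mu_{u_i}-\tilde\mu_i\|\le\rho$.*

*Proof.* Since $n-1\le m/w^2$ and $w\le1/2$, the number of probes is at most
$$\binom{n+m-1}{m}\le\big(e(1+w^{-2})\big)^m\le w^{-4m}.$$

If $nw<8\lambda$, then $\rho>2$ and any probe will do. Otherwise, generate each example by first drawing its mixture component. Let $n_i$ count the examples among the first $n$ that come from a key component $i$. The Chernoff bound gives
$$\Pr[n_i<nw/2]\le e^{-nw/8}\le w/40 .$$

Given the components, these $n_i$ examples are independent draws from $P_i$. By [12, Theorem 3.4], their empirical embedding is within $(1+\sqrt{2\lambda})/\sqrt{n_i}$ of $\mu_i$, except with probability $e^{-\lambda}=w/40$. When $n_i\ge nw/2$, this distance is at most $6\sqrt{\lambda/(nw)}$. Applying Lemma 3 to their empirical measure gives the probe $u_i$. A union bound over the at most $1/w$ key learnwares completes the proof. ∎

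**Lemma 5.** *Let $P,P'$ be probability measures and $t=\|\mu_P-\mu_{P'}\|$. Then $\Pr[H(P)\ne H(P')]\le t/b$. If $t\ge8b$, then $\Pr[H(P)=H(P')]\le1/e$.*

*Proof.* Let $W=\int G\,d(P-P')$. Given the frequencies $\omega_l$, it is a centered Gaussian with variance
$$V=\frac1\kappa\sum_{l=1}^\kappa\left|\int e^{\mathrm i\langle\omega_l,x\rangle}\,d(P-P')(x)\right|^2 .$$
The summands are independent and lie in $[0,4]$. Each has mean $t^2$, because $k(x,x')=\mathbb E\cos\langle\omega_l,x-x'\rangle$. Hence $\mathbb EV=t^2$ and $\operatorname{Var}V\le4t^2/\kappa$. Averaging over the shift $\xi$ gives
$$\Pr[H(P)\ne H(P')]=\mathbb E\min\{1,|W|/b\}\le t/b .$$

Now let $t\ge8b$. A collision requires $|W|<b$. By Chebyshev's inequality,
$$\Pr[V<t^2/4]\le\frac{64}{9\kappa t^2}\le\frac19 .$$
When $V\ge t^2/4$, the bound on the Gaussian density gives $\Pr[|W|<b\mid V]\le4b/(\sqrt{2\pi}\,t)<1/5$. Finally, $1/9+1/5<1/e$. ∎

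### B.2 Proof of Proposition 2

Fix a bucket with reference multiset $z$. Every retained member $i$ has
$$\|\mu_i-\mu_z\|\le\sigma+R+m^{-1/2}\le R+\rho .$$
By (A2), $\mathcal L_i$ is within $U(R+\rho)$ of the average $\frac1m\sum_lL_i(z_l)$.

Let $j$ be the anchor of $i$. In case (F), the averages for $i$ and $j$ are equal. In case (R), they differ by at most $\|y_i-y_j\|_1/m\le2U/\sqrt m\le2U\rho$. In either case,
$$|\mathcal L_i-\mathcal L_j|\le2U(R+\rho)+2U\rho\le3UR .$$

It remains to count the anchors. In case (F), there are only $Q^m$ possible vectors $y_i$.

In case (R), the vectors of distinct anchors are more than $2U$ apart. Put $y^*=(f_t(z_l))_{l\le m}$. Divide the anchors into at most $2^m$ classes by the coordinate signs of $y_j-y^*$, counting zero as positive. Within one class, the map $y_j\mapsto(L_j(z_l))_{l\le m}$ preserves Euclidean distances. So these loss vectors are also more than $2U$ apart.

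Let $\Gamma$ be the Gram matrix of $z$, and let $\mathbb B$ be the unit ball of $\mathbb R^m$. By (A2), every $\zeta\in\mathbb R^m$ satisfies
$$\sum_l\zeta_lL_j(z_l)\le U\sqrt{\zeta^\top\Gamma\zeta},$$
so the loss vectors lie in $U\Gamma^{1/2}\mathbb B$. The balls of radius $U$ around the loss vectors of one class are disjoint and lie in
$$U(\Gamma^{1/2}\mathbb B+\mathbb B)\subseteq\sqrt2\,U(\Gamma+I)^{1/2}\mathbb B .$$
The inclusion follows by comparing support functions, since $\sqrt{\zeta^\top\Gamma\zeta}+\|\zeta\|_2\le\sqrt{2\zeta^\top(\Gamma+I)\zeta}$.

As $\operatorname{tr}(\Gamma+I)=2m$, the AM–GM inequality gives $\det(\Gamma+I)\le2^m$. Comparing volumes, each class has at most $2^{m/2}\det(\Gamma+I)^{1/2}\le2^m$ anchors. There are therefore at most $4^m$ in total. ∎

### B.3 Proof of Theorem 2

If $m=0$, then $\ln(Q/w)/\ln C>\gamma/8$, and the claim follows from $\mathcal L_i\le U$. Assume $m\ge1$.

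The second term of (2) equals $\langle L_j,\mu_u\rangle$, which is within $U(\|\tilde\mu_j-\mu_u\|+\sigma)$ of $\mathcal L_j$. Consequently,
$$\mathcal L_j-U\sigma\le h_j(u)\le\mathcal L_j+U\sigma+2U\|\tilde\mu_j-\mu_u\|.\tag{7}$$

**Accepted learnwares have small loss.** Suppose $i$ lies in an accepted cluster. By (7) and Proposition 2,
$$\mathcal L_i\le(\epsilon+8UR)+U\sigma+3UR\le\epsilon+12UR,$$
where $R=192\rho/\gamma$. Since $w\lambda\le4$ and $\lambda\le7\ln(1/w)$, the definitions of $m$ and $n$ give
$$\frac1m\le\frac{16\ln(Q/w)}{\gamma\ln C},\qquad\frac\lambda{nw}\le\frac{7\ln(1/w)}{N_tw}+\frac4m .$$
Substituting these into $\rho$ yields the stated bound.

**Key learnwares are accepted.** Condition on a sample for which the conclusion of Lemma 4 holds. Fix a key learnware $i$ and its probe $u_i$. Call a table *good* if $u_i$ and $\tilde P_i$ share a bucket, and no learnware $i'$ with $\|\tilde\mu_{i'}-\tilde\mu_i\|>R$ is hashed to that bucket.

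We have $\rho/b=\gamma/24$ and $\lceil2\ln C\rceil\le3\ln C$. By Lemma 5, a table is good with probability at least
$$(1-\gamma/24)^{3\ln C}-C\cdot C^{-2}\ge C^{-\gamma/4}-C^{-1}\ge\tfrac12C^{-\gamma/4}.$$
The tables are independent, so the probability that none is good is at most $w/20$.

In a good table, the leader of the bucket is within $R$ of $i$, so $i$ is retained. Its anchor $j$ satisfies $\|\tilde\mu_j-\mu_{u_i}\|\le2R+\rho$, and Proposition 2 gives $\mathcal L_j\le\epsilon+3UR$. By (7),
$$h_j(u_i)\le\epsilon+7UR+3U\rho\le\epsilon+8UR .$$
Thus the cluster of $i$ is accepted. A union bound over the key learnwares, together with Lemma 4, bounds the total failure probability by $0.1$.

**Time.** Since $m\ge1$, we have $\ln(1/w)\le\ln C$, and so $T=O(C^{\gamma/4}\log C)$. Also $\kappa\le m=O(\log C)$. Store the buckets of each table in a balanced search tree. Then computing and looking up a hash key, evaluating a score or distance, and running Lemma 3 each take time $M^2d\cdot\operatorname{polylog}C$.

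By Lemma 4 and Proposition 2, the number of scores computed in the deploying stage is at most
$$T\,w^{-4m}Q^m\le T\,(Q/w)^{4m}\le T\,C^{\gamma/2},$$
and the same bound covers the lookups. In the submitting stage, each of the $TC$ pairs of a table and a learnware needs a constant number of the operations above, $m$ model evaluations, and at most $Q^m\le C^{\gamma/8}$ comparisons of prediction vectors. The remaining powers of $C$ absorb the logarithmic factors, which gives both time bounds. ∎
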